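# Exactly Reproducible Aggregation of Sample-Split Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging over random splits reduces the auxiliary randomness of a sample-split statistic. Ritzwoller and Romano choose the number of splits so that two independent runs differ by $\xi$ or more with probability approximately $\beta$. They bound the discrepancy at the rate $\xi^{1/2}$. We give a rule for which the discrepancy is zero. It reports an ordinary average, has the same first-order cost, and needs no stability or independence assumption. We also sharpen the analysis of the original procedure. Its discrepancy has order $\xi$ in the worst case, up to a logarithm. For smooth statistics of continuous data it is almost surely $O(\xi^2)$, with an explicit leading constant.

**Keywords:** Sample-Splitting, Reproducibility, Sequential Estimation, Bernoulli Factories

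**JEL:** C13, C15, C52

## 1. Introduction

A statistic computed with cross-validation or cross-fitting depends on how the sample happened to be split. Averaging over many splits shrinks this dependence, but each split requires refitting a model. Ritzwoller and Romano (2023), henceforth RR, turn this trade-off into a precise problem: choose the number of splits so that two researchers with the same data report averages that differ by $\xi$ or more with probability at most $\beta$.

Their sequential procedure solves this problem approximately. For stable statistics of i.i.d. data, their main theorem bounds the gap between the true and nominal probabilities by a multiple of $\xi^{1/2}$, up to a logarithm. Must there be a gap at all?

Our main result, Theorem 3.1, shows that there need not be. We construct a randomized choice of the number of splits under which the two averages disagree with probability exactly $\beta$. The result is non-asymptotic and holds for every data set and statistic, provided that the burn-in is long enough relative to the standardized range of the statistic and $\xi$ is below an explicit threshold. The expected number of splits exceeds the oracle number by a fraction that can be made arbitrarily small. We show that a burn-in condition of this kind is unavoidable.

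Our second set of results concerns the procedure of RR itself. We raise the exponent in their bound from $1/2$ to $1$ for every data set, up to a logarithm, and show that this exponent is optimal. Under a smoothness condition we raise it to $2$ for almost every data set.

Exactness is possible because disagreement, unlike the coverage of a confidence interval, can be observed by running a procedure twice. A procedure can therefore audit itself. The difficulty is to make the audit both unbiased and cheap. We do this by permuting values that have already been computed, and by screening inexpensively for the rare samples on which the permutation distribution misbehaves.

Section 2 sets up the problem, Section 3 presents the exact procedure, and Section 4 analyzes the original one. Section 5 discusses practice. Proofs are in the Supplemental Appendix.

### 1.1 Related Literature

The procedure of RR adapts the fixed-width intervals of Anscombe (1952) and Chow and Robbins (1965). Csenki (1980) obtains nearly the square-root rate for the coverage of these intervals. Hickernell et al. (2012) guarantee conservative coverage under a kurtosis bound. Williams and Schuler (2026) study the two-run criterion for bagged learners, and give a conservative finite-sample bound and an adaptive rule that is justified asymptotically. We know of no earlier rule that reports an ordinary average and attains the nominal two-run probability exactly.

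Our construction starts from the two-stage design of Stein (1945). Calibration by resampling is familiar from Loh (1987), where it is approximate. To make it exact we use Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016). The use of recursion to simulate a root of a polynomial appears in Mossel and Peres (2005). Our lower bound on the burn-in is in the spirit of Bahadur and Savage (1956).

Second-order sequential theory is developed by Woodroofe (1977), Woodroofe and Keener (1987), and Aras and Woodroofe (1993). The last of these expands the first four moments of a stopped average, and the cumulants in Appendix B are of that type. Mukhopadhyay and Datta (1996) obtain second-order coverage bounds for a different stopping rule. In our setting the conditional law has finite support, so Cramér's condition always fails. We use the weak Cramér condition of Angst and Poly (2017). To verify it, we adapt an argument from the theory of essential and covariant dimension (Buhler and Reichstein, 1997; Kraft and Schwarz, 2007).

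## 2. The Reproducibility Error of Aggregate Statistics

The data are $D=(D_i)_{i=1}^n$. A cross-split $\mathsf r$ is a collection of $k$ disjoint subsets of $\{1,\dots,n\}$, each of size $b$. The set of cross-splits is $\mathcal R$. We are given a real statistic $a(\mathsf r,D)$, and $a(\mathsf R_g,D)$ denotes its average over $g$ independent uniform draws from $\mathcal R$.

A procedure chooses a random integer $\hat g$ and reports $a(\mathsf R_{\hat g},D)$. Its *reproducibility error* is
$$\mathsf{err}=P\big\{|a(\mathsf R_{\hat g},D)-a(\mathsf R'_{\hat g'},D)|\ge\xi\mid D\big\},$$
where primes indicate an independent run. RR call the output $(\xi,\beta)$-reproducible if $\mathsf{err}\le\beta$. All probabilities below are conditional on $D$ unless stated otherwise.

Let $\bar a$, $v$, and $\Delta$ be the mean, variance, and range of $a(\mathsf r,D)$ over $\mathcal R$. We assume throughout that $v>0$. Let $\Phi$ and $\varphi$ be the standard normal c.d.f. and density, and set $\bar\Phi=1-\Phi$ and $z=\Phi^{-1}(1-\beta/2)$. A normal approximation suggests the oracle number of cross-splits
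$$g^\star=2z^2v/\xi^2.\tag{2.1}$$

The procedure of RR, which we call **Algorithm 1**, stops at the first $g\ge g_{\mathsf{init}}$ at which the unbiased sample variance, divided by $g$, is at most $\xi^2/(2z^2)$. Their Theorem 4.2 assumes i.i.d. data and a symmetric, linear, sample-stable statistic. It also assumes that the range of the single-split statistic has a finite eighth moment $\zeta^{(8)}$. It states that, for small $\xi$ and with probability $1-\delta$ over $D$,
$$|\mathsf{err}-\beta|\lesssim\frac{1}{\delta^{3/4}}\,\frac{1}{kn}\,\frac{1}{v^{5/4}}\Big(\frac{\xi}{z}\Big)^{1/2},\tag{2.2}$$
up to a logarithmic factor.

**Remark 2.1.** We adopt the convention that Algorithm 1 does not stop while all values drawn so far are equal. This changes $\mathsf{err}$ by at most twice the probability that the burn-in values all coincide. With a fixed burn-in, (2.2) also needs such a convention. For example, suppose that the statistic takes two equally likely values and $g_{\mathsf{init}}=2$. Without the convention, exactly one run stops on a tie with probability $1/2$, so $\liminf_{\xi\to0}\mathsf{err}\ge1/2$.

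## 3. Exactly Reproducible Aggregation

We use slightly too few splits, and occasionally double their number. The probability of doubling is chosen to cancel the excess error.

Fix a small slack $\varepsilon>0$. A *pilot* evaluates the statistic on $g_{\mathsf{init}}$ new cross-splits, computes their variance $\hat v$ with divisor $g_{\mathsf{init}}$, and sets
$$m=\max\big\{g_{\mathsf{init}},\ \lceil(1-\varepsilon)\,2z^2\hat v/\xi^2\rceil\big\}.\tag{3.1}$$
Let $m,m'$ come from independent pilots. For $i,j\in\{1,2\}$, let $p_{ij}$ be the probability that averages over $im$ and $jm'$ new cross-splits differ by $\xi$ or more. If each run independently doubles $m$ with probability $w$, then its reproducibility error is
$$\Psi(w)=(1-w)^2p_{11}+2w(1-w)p_{12}+w^2p_{22}.\tag{3.2}$$

We want $\Psi(w)=\beta$. The root is unknown, but we only need one coin flip that has the root as its success probability. Define the known constants
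$$q_{ij}=2\bar\Phi\Bigg(z\sqrt{\frac{2(1-\varepsilon)}{1/i+1/j}}\Bigg),\qquad e_0=q_{11}-\beta,\qquad d_0=q_{11}-q_{12},\qquad\pi_0=\frac{e_0}{d_0}.$$
Here $q_{ij}$ is the normal approximation to $p_{ij}$. As $\varepsilon\to0$, the constant $d_0$ has a positive limit, while $e_0$ and $\pi_0$ are of exact order $\varepsilon$.

> **Algorithm 2: Audited Aggregation**
>
> *Input:* data $D$, tolerance $\xi$, error rate $\beta$, slack $\varepsilon$, burn-in $g_{\mathsf{init}}$.
>
> 1. Run a pilot to obtain $m$.
> 2. With probability $\pi_0$, set $\chi\leftarrow\mathsf{Audit}$. Otherwise set $\chi\leftarrow0$.
> 3. Return the average of the statistic over $\hat g=(1+\chi)m$ new cross-splits.
>
> *Subroutine* $\mathsf{Audit}$:
>
> 1. Set $\hat p_{ij}\leftarrow\mathsf{Estimate}(i,j)$ for $(i,j)=(1,1),(1,2),(2,2)$.
> 2. Compute
> $$y_0=\frac{\hat p_{11}-\beta}{2e_0},\qquad y_1=1-\frac{\hat p_{11}-\hat p_{12}}{d_0},\qquad y_2=\frac{\pi_0(\hat p_{11}-2\hat p_{12}+\hat p_{22})}{2d_0}.$$
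> 3. With probability $3/4$, return a Bernoulli$(y_0)$ variable. Otherwise call $\mathsf{Audit}$ twice to obtain $\chi_1,\chi_2$, and return a Bernoulli$(y_0+4y_1\chi_1+4y_2\chi_1\chi_2)$ variable.
>
> *Notes:* Every call uses new cross-splits and new randomization. The subroutine $\mathsf{Estimate}$ is specified in Appendix A.2. No step uses $v$ or $\Delta$.

### 3.1 Finite-Sample Validity

Our main theorem replaces the right-hand side of (2.2) by zero.

**Theorem 3.1.** *For each $\beta\in(0,1)$ there are positive constants $\varepsilon_\beta$ and $C_\beta$, depending only on $\beta$, with the following property. Fix any data and any statistic with $v>0$. Suppose that $\varepsilon\le\varepsilon_\beta$ and*
$$C_\beta\,\frac{\Delta^2}{v}\,\frac{\log(1/\varepsilon)}{\varepsilon^2}\ \le\ g_{\mathsf{init}}\ \le\ \frac{g^\star}{8}.\tag{3.3}$$
*Then Algorithm 2 terminates almost surely and*
$$P\big\{|a(\mathsf R_{\hat g},D)-a(\mathsf R'_{\hat g'},D)|\ge\xi\mid D\big\}=\beta.$$
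*The expected number of cross-splits evaluated, including all pilots and audits, is at most*
$$(1+C_\beta\varepsilon)\,g^\star+C_\beta\,g_{\mathsf{init}}.$$

The first inequality in (3.3) does not involve $\xi$, and the second says that $\xi$ is small. Neither involves $|\mathcal R|$, so exactness does not come from enumerating the splits. The theorem also covers lattice-valued statistics, such as misclassification rates.

The proof rests on an estimator that is both unbiased and surely close to a known constant.

**Lemma 3.1.** *Under the conditions of Theorem 3.1, the output of $\mathsf{Estimate}(i,j)$ satisfies*
$$\mathbb E[\hat p_{ij}]=p_{ij}\qquad\text{and}\qquad|\hat p_{ij}-q_{ij}|\le e_0/4\ \text{ almost surely}.$$
*Its expected number of evaluations is at most $C(g^\star+g_{\mathsf{init}}/\varepsilon)$, where $C$ depends only on $\beta$.*

The almost sure bound makes the Bernoulli parameters in $\mathsf{Audit}$ valid probabilities. Unbiasedness makes the resulting doubling probability solve $\Psi(w)=\beta$. An audit is expensive, but only a fraction $\pi_0=O(\varepsilon)$ of runs perform one.

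The next result restates the theorem in the form used by RR.

**Corollary 3.1.** *(i) Take $g_{\mathsf{init}}=\lceil1/\xi\rceil$ and $\varepsilon=\xi^{1/3}$. For every $D$ with $v>0$, Algorithm 2 has $\mathsf{err}=\beta$ for all sufficiently small $\xi$, and its expected cost is at most $(1+O(\xi^{1/3}))g^\star$.*

*(ii) Under the hypotheses of (2.2), with probability at least $1-\delta$ over $D$, Theorem 3.1 holds with $\Delta^2$ replaced by $(\zeta^{(8)}/\delta)^{1/4}$ in (3.3).*

### 3.2 Necessity of the Burn-In

When $\beta<1/2$, no procedure can dispense with a burn-in proportional to $\Delta^2/v$.

**Theorem 3.2.** *Fix $\xi$. Consider any procedure that sees only values of the statistic at independent uniform cross-splits, terminates almost surely, and reports $a(\mathsf R_{\hat g},D)$ for some $\hat g\ge1$. Suppose that its expected number of evaluations is at most $s$ when the statistic is identically zero. Then there is a sequence of two-valued statistics along which $\Delta^2/v\le4s$, $g^\star\to\infty$, and $\liminf\mathsf{err}\ge1/2$.*

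## 4. Theoretical Analysis of the Unaudited Procedure

How much error does the audit remove? In this section $\mathsf{err}$ refers to Algorithm 1, with $g_{\mathsf{init}}\ge2$ fixed and the convention of Remark 2.1.

### 4.1 Arbitrary Data

RR describe the exponent in (2.2) as sharp, citing Landers and Rogge (1976). Lower bounds for general random indices do not, however, determine the rate for this particular stopping time.

**Theorem 4.1.** *For every $D$ with $v>0$ there is a constant $C$, independent of $\xi$ and $\beta$, such that*
$$|\mathsf{err}-\beta|\le C\,\frac{\log g^\star}{\sqrt{g^\star}}\qquad\text{whenever }g^\star\ge2.$$
*Suppose that the statistic takes two equally likely values, and let $B\subset(0,1)$ be an interval of positive length. Then there is $c>0$ such that, for every large value of $g^\star$, some $\beta\in B$ has $|\mathsf{err}-\beta|\ge c/\sqrt{g^\star}$, with $\xi$ determined by (2.1).*

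The upper bound is $O(\xi\log(1/\xi))$, so it improves on (2.2) for small $\xi$. The two-valued case can occur under the hypotheses of RR. Let $n=6$ and $k=2$, with $D_i$ uniform on $\{1,\dots,6\}$. Mark five of the ten bisections of this set, and let the single-split statistic indicate that the training values form a block of a marked bisection. With positive probability the six observations are distinct, and then $a(\mathsf r,D)$ is a fair coin.

### 4.2 Typical Data

The lower bound in Theorem 4.1 is an arithmetic effect. It disappears under the following condition.

**Assumption 4.1 (Smoothness).** There are cross-splits $\mathsf r_0,\dots,\mathsf r_7$ such that the vector $(a(\mathsf r_l,D)-a(\mathsf r_0,D))_{l=1}^7$ has a Lebesgue density as $D$ varies.

For a symmetric analytic statistic, such as the cross-validated risk of ridge regression, the condition is automatic.

**Lemma 4.1.** *Let $n\ge14$ and $b\ge2$, and let $D$ have a density on $\mathcal O^n$, where $\mathcal O\subseteq\mathbb R^d$ is open and connected. Suppose that each $a(\mathsf r,\cdot)$ is real-analytic on $\mathcal O^n$, that $v$ is not identically zero, and that $a(\pi\mathsf r,\pi D)=a(\mathsf r,D)$ for every relabeling $\pi$ of the observations. Then Assumption 4.1 holds.*

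Let $W,W_1,W_2,\dots$ be independent copies of $(a(\mathsf r,D)-\bar a)/\sqrt v$. Define
$$\gamma=\mathbb E[W^3],\qquad\kappa=\mathbb E[W^4],\qquad M=\inf_{j\ge1}\sum_{i=1}^j(2-W_i^2),\qquad\nu=\tfrac12\,\mathbb E[\max(M,0)^2].$$

**Theorem 4.2.** *Under Assumption 4.1, for almost every $D$, we have $\nu\in[1/2,1]$ and, as $\xi\to0$,*
$$\mathsf{err}=\beta+\frac{z\varphi(z)}{g^\star}\Big\{4-\nu+5\gamma^2+\frac{z^2-3}{12}\,(6-\kappa+8\gamma^2)\Big\}+o\Big(\frac1{g^\star}\Big).\tag{4.1}$$

Since $1/g^\star=\xi^2/(2z^2v)$, this rate is the fourth power of the rate in (2.2). At $\beta=0.05$ the term in braces is positive whenever $\kappa\le48$. In that case Algorithm 1 fails to be $(\xi,\beta)$-reproducible for every sufficiently small $\xi$.

## 5. Recommendations for Practice

When an approximate guarantee suffices, Algorithm 1 remains attractive. At $\beta=0.05$, the inequalities $\nu\ge1/2$ and $\kappa\ge1+\gamma^2$ bound the correction term in (4.1) from above by $(0.45+0.63\gamma^2)/g^\star$. This supports the advice of RR to use several hundred cross-splits. It also suggests inspecting the skewness of the statistic across splits. Formula (4.1) is asymptotic, and we have not bounded its remainder explicitly.

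Algorithm 2 is intended for settings that require an exact guarantee. Its burn-in condition involves the unknown ratio $\Delta^2/v$, as Theorem 3.2 shows it must. We have not optimized $C_\beta$, and the value produced by the proof is large. Obtaining small constants is the main step that remains before routine use.

---

# Supplemental Appendix

Throughout, $G=g^\star$ and $g_0=g_{\mathsf{init}}$.

## Appendix A. Proofs for Results Stated in Section 3

### A.1 Preliminaries

A *$p$-coin* is a Bernoulli$(p)$ variable. The variance of a finite list is computed with its length as divisor. *Cost* means the number of cross-splits evaluated. Unlabeled constants $C$ depend only on $\beta$. We use two published results.

**Theorem A.1 (Huber, 2016).** *Let $\lambda>1$ and $\delta\in(0,1)$ be known. There is an algorithm that, given independent $p$-coins with unknown $p$ satisfying $\lambda p\le1-\delta$, returns a $\lambda p$-coin. It uses at most $9.5\lambda/\delta$ input coins on average.*

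**Theorem A.2 (Höglund, 1978).** *Divide a list with variance $u>0$ and third absolute central moment $\mu_3$ uniformly at random into groups of sizes $m_1$ and $m_2$. Put $s^2=1/m_1+1/m_2$. The difference of the group means, divided by $s\sqrt u$, is within Kolmogorov distance $C_0s\mu_3/u^{3/2}$ of the standard normal law, where $C_0$ is universal.*

**Lemma A.1.** *Let a population have variance $u$ and range at most $\Delta$. Let $\hat u$ be the variance of $g_0$ draws, made with or without replacement. For $\eta\in(0,1]$ and $\bar u\ge u$,*
$$P\{|\hat u-u|>\eta\bar u\}\le4\exp\big(-g_0\eta^2\bar u/(10\Delta^2)\big).$$

*Proof.* Let $\mu$ be the population mean, so that $\hat u=g_0^{-1}\sum(X_i-\mu)^2-(\bar X-\mu)^2$. The summands lie in $[0,\Delta^2]$ and have mean $u$ and variance at most $\Delta^2\bar u$. Apply Bernstein's inequality to their average at the deviation $\eta\bar u/2$. Apply Hoeffding's inequality to $\bar X$ at the deviation $(\eta\bar u/2)^{1/2}$. Both hold without replacement by Theorem 4 of Hoeffding (1963). ∎

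### A.2 Construction of $\mathsf{Estimate}$ and Proof of Lemma 3.1

Fix $i,j$, and write $q=q_{ij}$ and $K=\Delta^2/v\ge1$. Set $\alpha=e_0/12$ and $\eta=\alpha/C_1$, where $C_1\ge1$ is the universal constant found in Step 1. Take $\varepsilon_\beta\le1/2$ small enough that $2\alpha<q<1-2\alpha$. As $\eta$ is of exact order $\varepsilon$, we can choose $C_\beta$ so that (3.3) implies
$$16\exp\big(-g_0\eta^2/(90K)\big)\le\eta^2.\tag{A.1}$$
In particular, $g_0\eta^2\ge2K$ and $1/g_0\le\eta\le1/12$.

**Step 1: Trials.** A *trial* runs two pilots, which give $(\hat v,m)$ and $(\hat v',m')$. It then draws a *pool* of $im+jm'$ new values, with variance $u$ and range $\hat\Delta$. Let $\mathcal F$ be generated by $\hat v$, $\hat v'$, and the unordered pool.

Let $H$ be the probability, given $\mathcal F$, that a random division of the pool into groups of sizes $im$ and $jm'$ yields means that differ by $\xi$ or more. By exchangeability, $\mathbb E[H]=p_{ij}$. Once the pool has been evaluated, random divisions supply $H$-coins at no cost.

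Let $\mathcal A\in\mathcal F$ be the observable event that
$$2z^2\hat v/\xi^2\ge4g_0,\qquad\hat\Delta^2\le\eta^2g_0\hat v,\qquad|\hat v'-\hat v|\le\eta\hat v,\qquad|u-\hat v|\le3\eta\hat v.\tag{A.2}$$
On $\mathcal A$, the maximum in (3.1) is attained by its second term for both pilots. Hence $m$ and $m'$ each equal $(1+O(\eta))(1-\varepsilon)2z^2u/\xi^2$. Since $\mu_3\le\hat\Delta u$, Theorem A.2 shows that $H$ is within $O(\hat\Delta/\sqrt{g_0u})=O(\eta)$ of
$$2\bar\Phi\Big(\xi\Big/\sqrt{u/(im)+u/(jm')}\Big).$$
The argument of $\bar\Phi$ is $1+O(\eta)$ times its argument in the definition of $q$. As $x\varphi(x)$ is bounded,
$$|H-q|\le C_1\eta=\alpha\quad\text{on }\mathcal A.\tag{A.3}$$
The implied constants are universal when $1/g_0\le\eta\le1/12$ and $\varepsilon\le1/2$, so the definition of $\eta$ is not circular.

We estimate separately the three expectations in
$$p_{ij}=q+\mathbb E[(H-q)1_{\mathcal A}]+\mathbb E[H1_{\mathcal A^c}]-\mathbb E[q1_{\mathcal A^c}].\tag{A.4}$$

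**Step 2: The regular part.** Run a trial. If $\mathcal A$ fails, set $Y=0$. Otherwise (A.3) gives $(1-H)/(1-q+2\alpha)\le1-\alpha$, so Theorem A.1 supplies coins with this probability. Their complements have probability $(H-q+2\alpha)/(1-q+2\alpha)$. A second application of Theorem A.1 gives a coin $\chi_0$ with probability
$$(H-q+2\alpha)/(4\alpha)\le3/4.$$
Set $Y=2\alpha(2\chi_0-1)$. Then $|Y|\le2\alpha$ and $\mathbb E[Y]=\mathbb E[(H-q)1_{\mathcal A}]$.

To bound the cost, note that $\hat v$ is at most the pilot average of $(a(\mathsf r,D)-\bar a)^2$. Thus $\mathbb E[\hat v^2]\le v^2+\Delta^2v/g_0\le2v^2$, and
$$\mathbb E[m^2]\le CG^2.\tag{A.5}$$
The expected cost of $Y$ is therefore at most $CG$.

**Step 3: A cheap screen for $\mathcal A^c$.** In a new trial, let $\hat u_1$ be the variance of the first $g_0$ members of the pool. Let $\hat u_2$ be the variance from one further pilot. Raise a *flag* if any of $\hat v',\hat u_1,\hat u_2$ differs from $\hat v$ by more than $\eta\hat v$. Deciding this costs only $4g_0$.

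Each of these four variances is computed from $g_0$ i.i.d. values. If all four are within $\eta v/3$ of $v$, there is no flag. By Lemma A.1 and (A.1),
$$P\{\text{flag}\}\le\eta^2.\tag{A.6}$$

Put $f=P\{\text{flag}\mid\mathcal F\}$. We claim that
$$f\ge3/4\quad\text{everywhere on }\mathcal A^c.\tag{A.7}$$
If $\hat v<v/2$, then $\hat u_2\ge(1-\eta/3)v>(1+\eta)\hat v$ with probability at least $3/4$, which proves the claim in this case.

Suppose instead that $\hat v\ge v/2$. The first two conditions in (A.2) then hold, because $G\ge8g_0$ and $g_0\eta^2\ge2K$. If the third fails, then $f=1$. It remains to treat the case $|u-\hat v|>3\eta\hat v$.

Given $\mathcal F$, the first $g_0$ members of the pool are a sample without replacement. Apply Lemma A.1 with $\bar u=\max(u,\hat v)\ge v/2$. With conditional probability at least $3/4$ we have $|\hat u_1-u|\le\eta\bar u$. On that event, $u<\hat v$ implies $\hat u_1<(1-2\eta)\hat v$, and $u>\hat v$ implies
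$$\hat u_1>(1-\eta)(1+3\eta)\hat v\ge(1+\eta)\hat v.$$
Either way the flag is raised. This proves (A.7). With (A.6), it gives $P(\mathcal A^c)\le4\eta^2/3$.

**Step 4: The irregular part.** Construct a coin as follows. Begin a trial, evaluating only what is needed to decide the flag. If there is no flag, return $0$. Otherwise evaluate the whole pool, and return $0$ if $\mathcal A$ holds. If $\mathcal A$ fails, return the product of an $H$-coin and a $1/(2f)$-coin, generated independently given $\mathcal F$.

The last coin can be generated without knowing $f$. Repeating the screen with a new random subset of the pool and a new further pilot gives an $f$-coin at cost $g_0$. By (A.7), $2(1-f)\le1/2$, so Theorem A.1 supplies $2(1-f)$-coins. Draw $J\ge0$ with $P\{J=l\}=2^{-l-1}$, and multiply $J$ such coins. The product equals one with probability
$$\sum_{l\ge0}2^{-l-1}\{2(1-f)\}^l=\frac1{2f}.$$
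Its expected cost is at most $Cg_0$.

The coin just constructed has success probability
$$\mathbb E\Big[f\,1_{\mathcal A^c}\frac{H}{2f}\Big]=\tfrac12\mathbb E[H1_{\mathcal A^c}]\le\tfrac23\eta^2.$$
By (A.5), (A.6), and the Cauchy–Schwarz inequality, its expected cost is at most
$$Cg_0+\mathbb E[(2m+2m')1_{\text{flag}}]\le C(g_0+\eta G).$$

Apply Theorem A.1 to independent copies of this coin, with $\lambda=2/\eta$ and $\delta=1/2$. This gives a coin $\chi_+$ with probability $\mathbb E[H1_{\mathcal A^c}]/\eta$. By Wald's identity, its expected cost is at most $C(g_0/\eta+G)$. Using a $q$-coin in place of the $H$-coin gives a coin $\chi_-$ with probability $\mathbb E[q1_{\mathcal A^c}]/\eta$ and the same cost bound.

**Step 5: Output.** The subroutine returns
$$\hat p_{ij}=q+Y+\eta(\chi_+-\chi_-).$$
It is unbiased by (A.4), and $|\hat p_{ij}-q|\le2\alpha+\eta\le e_0/4$. The cost bound follows from Steps 2 and 4. ∎

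### A.3 Proofs of Theorem 3.1 and Corollary 3.1

By Lemma 3.1, almost surely
$$y_0\in[3/8,5/8],\qquad|y_1|\le\pi_0/2,\qquad|y_2|\le3\pi_0/(2d_0).$$
For small $\varepsilon_\beta$ we therefore have $\pi_0\le1$ and $4|y_1|+4|y_2|\le3/8$. All probabilities in Algorithm 2 then lie in $[0,1]$.

The recursive calls to $\mathsf{Audit}$ form a branching process with offspring mean $1/2$. It is almost surely finite and has two nodes on average. Let $\theta$ be the probability that $\mathsf{Audit}$ returns one. The variables $\chi_1,\chi_2$ are independent $\theta$-coins, and are independent of $(y_0,y_1,y_2)$. Unbiasedness and (3.2) give
$$\theta=\mathbb E[y_0]+\theta\,\mathbb E[y_1]+\theta^2\,\mathbb E[y_2]=\theta+\frac{\Psi(\pi_0\theta)-\beta}{2e_0}.$$
Hence $\Psi(\pi_0\theta)=\beta$. In Algorithm 2, $\chi$ is a $\pi_0\theta$-coin that is independent of $m$ and of the averaged cross-splits. So $\mathsf{err}=\Psi(\pi_0\theta)=\beta$.

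Since $\mathbb E[\hat v]\le v$, we have $\mathbb E[m]\le G+g_0$. The expected cost is at most
$$g_0+(1+\pi_0)(G+g_0)+6\pi_0\,C(G+g_0/\varepsilon).$$
As $\pi_0\le C\varepsilon$, enlarging $C_\beta$ proves the theorem.

For part (i) of the corollary, $g_0\varepsilon^2/\log(1/\varepsilon)\to\infty$ and $g_0/G=O(\xi)$, so (3.3) eventually holds. For part (ii), $a(\mathsf r,D)$ is an average of single-split statistics. The expectation of $\Delta^8$ over $D$ is therefore at most $\zeta^{(8)}$, and Markov's inequality applies. ∎

### A.4 Proof of Theorem 3.2

Let the statistic equal $L$ with probability $p$ and $0$ otherwise. Let $h(p)$ be the probability that the output is zero. Both $h$ and $1-h$ are countable sums of nonnegative polynomials on $[0,1]$, because the procedure terminates. Both are thus lower semicontinuous, so $h$ is continuous.

Coupling with the run on the zero statistic gives $h(p)\ge1-ps$. A zero output requires the first averaged value to be zero, so $h(p)\le1-p$. Hence $h(p)=1/2$ for some $p\in[p_0,1/2]$, where $p_0=1/(2s)$. For this $p$ we have $\Delta^2/v=1/\{p(1-p)\}\le4s$.

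Couple the averaged values monotonically with $p_0$-coins whose partial sums are $S_g$. Every nonzero output is at least $L\inf_{g}\max(1,S_g)/g$. This infimum is almost surely positive, and its law does not depend on $L$ or $p$. As $L\to\infty$, the output is therefore zero with probability $1/2$ and at least $\xi$ with probability $1/2-o(1)$. Thus $\mathsf{err}\ge1/2-o(1)$, while $G\to\infty$.

By continuity of $h$, we may round $p$ to a multiple of $1/|\mathcal R|$ in the same interval by taking $n$ suitably large. ∎

## Appendix B. Proofs for Results Stated in Section 4

### B.1 Preliminaries

Constants may now depend on $D$ and $g_0$, and $G$ is large. Put $\rho=G^{-1/2}$ and $\omega=\kappa-1$. The notation $\tilde O$ suppresses powers of $\log G$. Define
$$S_m=\sum_{i\le m}W_i,\qquad Q_m=\sum_{i\le m}(W_i^2-1),\qquad V_m=m+Q_m-\frac{S_m^2}m,\qquad Z_m=\frac{m(m-1)}G-V_m.$$
The sum of squared deviations $V_m$ is nondecreasing. Algorithm 1 stops at the first $N\ge g_0$ with $V_N>0$ and $Z_N\ge0$. With $A=\sqrt G\,S_N/N$ and an independent copy $A'$,
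$$\mathsf{err}=P\{|A-A'|\ge\sqrt2z\}.$$

For $1\le y\le\log G$, let $\mathcal G(y)$ be the event that
$$|S_m-S_{m'}|+|Q_m-Q_{m'}|\le y\sqrt{m-m'}\quad\text{for all }0\le m'<m\le2G.$$
By Hoeffding's inequality, it fails with probability at most $CG^2e^{-cy^2}$.

**Lemma B.1.** *On $\mathcal G(y)$, we have $|N-G|\le2y\sqrt G$ and $0\le Z_N\le3$. Moreover, $Z_m<0$ for $G/2\le m<N$.*

*Proof.* As $W$ has finite support, $V_m>0$ implies $V_m\ge c$. Stopping therefore requires $m\ge\sqrt{cG}$. For $\sqrt{cG}\le m\le2G$,
$$|Z_m-m(m-G)/G|\le2+y\sqrt m+y^2\le1.1\,y\sqrt m.$$
If $|m-G|\ge1.9y\sqrt G$, this is smaller than $m|m-G|/G$, as one sees by treating $m\le G/2$ and $m>G/2$ separately. Then $Z_m$ has the sign of $m-G$. Also $V_m>0$ for $m\ge G/2$. This locates $N$ and gives the last claim. Finally, $Z_N\le Z_N-Z_{N-1}\le2N/G\le3$. ∎

### B.2 Proof of Theorem 4.1

We use the following consequence of Zaitsev (1998). The partial sums of bounded, centered, i.i.d. vectors can be coupled with a Brownian motion of the same covariance so that, outside probability $O(1/G)$, the two differ by $O(\log G)$ at all integer times up to $2G$. For a singular covariance, the result is applied on its range.

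Couple $(S_m,Q_m)$ in this way with $(B_1,B_2)$. Outside probability $O(1/G)$, the event $\mathcal G(C\sqrt{\log G})$ also holds, and
$$|B_i(t)-B_i(t')|\le C\sqrt{(1+|t-t'|)\log G}\quad\text{for }t,t'\le2G.\tag{B.1}$$
Lemma B.1 then gives $N=G+Q_N+O(\log G)=G+B_2(N)+O(\log G)$.

Let $\sigma$ be the first time at which $t-B_2(t)=G$. By (B.1), $\sigma\le2G$ and $|\sigma-G|\le C\sqrt{G\log G}$. Moreover,
$$|N-\sigma|\le C\sqrt{(1+|N-\sigma|)\log G}+C\log G.$$
Thus $|N-\sigma|=O(\log G)$, and $A=\rho B_1(\sigma)+O(\rho\log G)$.

If $\omega=0$, then $\sigma=G$ and $\rho B_1(\sigma)$ is standard normal. Otherwise write $B_1=(\gamma/\omega)B_2+(1-\gamma^2/\omega)^{1/2}B_3$, with $B_3$ a standard Brownian motion independent of $B_2$. The variable $B_3(\sigma)/\sqrt\sigma$ is standard normal and independent of $\sigma$. Outside probability $O(1/G)$,
$$A=\frac\gamma\omega\,\rho(\sigma-G)+\Big(1-\frac{\gamma^2}\omega\Big)^{1/2}\frac{B_3(\sigma)}{\sqrt\sigma}+O(\rho\log G).$$
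The time $\sigma$ is a sum of $\lceil G\rceil$ i.i.d. passage times with uniformly bounded third moments. It has mean $G$ and variance $\omega G$. By the Berry–Esseen theorem, $A$ is within Kolmogorov distance $O(\rho\log G)$ of the standard normal law. Convolution gives the upper bound.

If $W=\pm1$, then $Q_m=0$. So $N=G+O(\log G)$ and $A=\rho S_N+\tilde O(\rho^2)$ outside probability $O(1/G)$. As $S_N$ is an integer, $|A-A'|$ then avoids every interval $[(j+\tfrac14)\rho,(j+\tfrac34)\rho]$ with $j\in\mathbb Z$.

The law of $A$ depends on $(\xi,\beta)$ only through $G$. Choose $j$ so that the two endpoints equal $\sqrt2z$ for two levels in a fixed compact subinterval of $B$. These nominal levels differ by at least $c\rho$, while the true errors differ by $O(1/G)$. This gives the lower bound. ∎

### B.3 Smoothing

Let $\phi$ and $\Sigma$ be the characteristic function and covariance of $(W,W^2-1)$. Let $\varphi_\Sigma$ be the centered normal density with covariance $\Sigma$.

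**Lemma B.2.** *Under Assumption 4.1, for almost every $D$, we have $|\phi(t)|\le1-c|t|^{-6/7}$ for all large $|t|$. Consequently $|\phi(t)|<1$ for $t\ne0$, and $\Sigma$ is nonsingular.*

*Proof.* Let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$, and put $q_t(x)=t_1x+t_2x^2$. Restrict $x$ to a fixed interval $[-L,L]$. For large $R$, $R\le|t|\le2R$, and $1/R\le\delta\le1$, we claim that
$$\operatorname{Leb}\{x:\|q_t(x)\|\le\delta\}\le C\delta\log R.$$
Indeed, $q_t'$ is affine with maximum modulus of exact order $R$, so $\{|q_t'|\le1\}$ has measure at most $C/R$. Each of the $O(\log R)$ nonempty sets $\{2^i<|q_t'|\le2^{i+1}\}$, $i\ge0$, consists of at most two intervals on which $q_t$ is monotone. On each, $q_t$ comes within $\delta$ of at most $C2^i$ points of $2\pi\mathbb Z$. Each point contributes length at most $2\delta2^{-i}$. This proves the claim.

Cover the shell $R\le|t|\le2R$ with a net of $O(R^{20/7})$ points at spacing $R^{-3/7}$. The set of $x\in[-L,L]^7$ for which some $t$ in the shell has $\max_l\|q_t(x_l)\|\le R^{-3/7}$ has measure at most
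$$CR^{20/7}(R^{-3/7}\log R)^7=CR^{-1/7}\log^7R.$$
This is summable over dyadic $R$. By the Borel–Cantelli lemma, almost every $x\in\mathbb R^7$ satisfies $\max_l\|q_t(x_l)\|\ge|t|^{-3/7}$ for all large $|t|$. By Assumption 4.1, this holds almost surely for $x_l=a(\mathsf r_l,D)-a(\mathsf r_0,D)$.

Let $w_l=w_0+x_l/\sqrt v$ be the corresponding values of $W$. Then $q_t(w_l)-q_t(w_0)=q_{t'}(x_l)$, where $t\mapsto t'$ is an invertible linear map. Hence
$$1-|\phi(t)|^2=\mathbb E[1-\cos(q_t(W_1)-q_t(W_2))]\ge c\max_l\|q_{t'}(x_l)\|^2\ge c'|t|^{-6/7}.$$
Finally, $\{t:|\phi(t)|=1\}$ is a bounded subgroup of $\mathbb R^2$, so it is $\{0\}$. ∎

Fix such a $D$. Put $h=G^{-8/7}$, and let $\zeta$ be an independent standard normal vector in $\mathbb R^2$. Set $(\tilde S_m,\tilde Q_m)=(S_m,Q_m)+h\zeta$, and define $\tilde Z_m$ from these sums. Keep the original $N$, and put $\tilde A=\sqrt G\,\tilde S_N/N$. Let $I$ be the set of integers within $2\sqrt G\log G$ of $G$.

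**Lemma B.3.** *The law of $(\tilde A,\tilde Z_N)$ is within total variation distance $\tilde O(h)$ of a measure with density $f(x,r)$, supported on $|x|\le2\log G$ and $0\le r\le3$. Uniformly over these $x$,*
$$\int_0^3\big|f(x,r)-\varphi(x)P\{M>r\}\big|\,dr=\tilde O(\rho).$$

*Proof.* Let $f_m$ be the density of $(\tilde S_m,\tilde Q_m)$. For $G/2\le m\le2G$, Fourier inversion gives
$$\sup_y\big|f_m(y)-m^{-1}\varphi_\Sigma(y/\sqrt m)\big|=O(G^{-3/2}).\tag{B.2}$$
To see this, use the standard bound $|\phi(t)^m-e^{-mt^\top\Sigma t/2}|\le Cm|t|^3e^{-cm|t|^2}$ near the origin, where the factor $e^{-h^2|t|^2/2}$ contributes a smaller error. From there up to $|t|=h^{-1}\log G$, Lemma B.2 gives $|\phi(t)|^m\le\exp(-cG^{1/49}/\log G)$. Beyond that radius, the Gaussian factor makes the integral smaller than every power of $1/G$.

Put $\ell=\lceil\log^3G\rceil$ and define
$$E_m=\Big\{\tilde Z_m\ge0>\max_{1\le j\le\ell}\tilde Z_{m-j}\Big\}.$$
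Consider the event $\mathcal G(\log G)\cap\{|\zeta|\le\log G\}$, whose complement has probability smaller than every power of $1/G$. On this event, for indices within $3\sqrt G\log G$ of $G$, we have $|\tilde Z_m-Z_m|\le2h\log G$. For such indices and $j\ge\ell$, we also have
$$Z_m-Z_{m-j}\ge j/2-\sqrt j\log G-\log^2G>1.$$
Hence at most one $E_m$ with $m\in I$ occurs. Indeed, if $E_{m'}$ and $E_m$ occur with $m'<m$, then $m-m'>\ell$, and so $\tilde Z_{m-1}>\tilde Z_{m'}\ge0$, a contradiction.

By Lemma B.1, $E_N$ occurs unless $|\tilde Z_m|\le2h\log G$ for one of $\tilde O(\sqrt G)$ indices. For each index, this confines $(\tilde S_m,\tilde Q_m)$ to a region of area $\tilde O(h\sqrt G)$, on which $f_m=O(1/G)$. The total probability is $\tilde O(h)$. We may therefore let $f$ be the density of
$$\sum_{m\in I}P\big\{E_m,\ (\sqrt G\tilde S_m/m,\tilde Z_m)\in\cdot\,\big\},$$
restricted to $|x|\le2\log G$.

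To compute $f$, condition on the last $\ell$ increments up to time $m$. Put $s_j=S_m-S_{m-j}$ and $t_j=Q_m-Q_{m-j}$. When $\tilde S_m=m\rho x$, the difference $\tilde Z_m-\tilde Z_{m-j}$ equals
$$d_j=\frac{j(2m-j-1)}G-j-t_j+m\rho^2x^2-\frac{(m\rho x-s_j)^2}{m-j}=(j-t_j)+\tilde O(\rho).$$
Thus, for $r\ge0$,
$$f(x,r)=\rho\sum_{m\in I}\mathbb E\Big[1\{r<\min_{j\le\ell}d_j\}\;m f_{m-\ell}\Big(m\rho x-s_\ell,\ \tfrac{m(m-1)}G-m+m\rho^2x^2-r-t_\ell\Big)\Big].$$
This vanishes for $r>3$, since $1-t_1\le2$.

By (B.2), the factor $mf_{m-\ell}(\cdot)$ equals $\varphi_\Sigma(x,\rho(m-G))+\tilde O(\rho)$. The Riemann sum $\rho\sum_{m\in I}\varphi_\Sigma(x,\rho(m-G))$ equals $\varphi(x)+\tilde O(\rho)$. Finally, $j-t_j$ is a random walk with bounded increments distributed as $2-W^2$, which have mean one. Its minimum over $j\le\ell$ has a law within total variation distance $Ce^{-c\ell}$ of that of $M$. The lemma follows. ∎

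Taking total mass in Lemma B.3 and letting $G\to\infty$ shows that $\mathbb E[\max(M,0)]=1$. Since $M\le2$, it follows that $1/2\le\nu\le1$. Note also that $\int_0^3rP\{M>r\}\,dr=\nu$.

### B.4 Proof of Theorem 4.2

**Step 1: Wald's identity.** Replace $N$ by the first $m\in I$ with $Z_m\ge0$, or by $\max I$ if there is none. This stopping time agrees with $N$ on $\mathcal G(\log G)$. Put
$$\tau=N/G,\qquad U=\sqrt G\,Q_N/N,\qquad R=Z_N.$$
Then $|\tau-1|\le2\rho\log G$. By Hoeffding's maximal inequality, every exponential moment of $A$ and $U$ is bounded uniformly in $G$. Also $|R|\le CG$ always, and $0\le R\le3$ on $\mathcal G(\log G)$. Dividing the definition of $Z_N$ by $N$ gives
$$\tau-1=\rho U+\rho^2(1+R/\tau-A^2)=\rho U+\rho^2(1+R-A^2)+\tilde O(\rho^3)\tag{B.3}$$
in every $L^p$ with $p<\infty$.

Let $\lambda,\mu$ be complex, with real parts bounded by any fixed constant and imaginary parts bounded by any fixed power of $\log G$. All estimates below are uniform on such regions. Expand
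$$\Lambda=G\log\mathbb E\big[e^{\rho\lambda W+\rho\mu(W^2-1)}\big]=\Lambda_2+\rho\Lambda_3+\rho^2\Lambda_4+\tilde O(\rho^3).$$
Here $\Lambda_2=(\lambda^2+2\gamma\lambda\mu+\omega\mu^2)/2$. Up to multiples of $\mu^2$, $\Lambda_3=\gamma\lambda^3/6+\omega\lambda^2\mu/2$. At $\mu=0$, $\Lambda_4=(\omega-2)\lambda^4/24$.

Put $Y=\lambda A+\mu U$, $H=Y-\Lambda$, and $F=\mathbb E[e^Y]$. Optional stopping of the exponential martingale gives $\mathbb E[e^Ye^{(\tau-1)H}]=e^\Lambda$. Expanding with (B.3),
$$F=e^\Lambda-\rho\,\mathbb E[UHe^Y]-\rho^2\,\mathbb E\big[\{(1+R-A^2)H+\tfrac12U^2H^2\}e^Y\big]+\tilde O(\rho^3).\tag{B.4}$$

**Step 2: Solving (B.4).** First, (B.4) gives $F=e^{\Lambda_2}+\tilde O(\rho)$. By Cauchy's estimates, such expansions may be differentiated in $\lambda$ and $\mu$. Since
$$\mathbb E[UHe^Y]=(\lambda\partial_\lambda\partial_\mu+\mu\partial_\mu^2-\Lambda\partial_\mu)F,$$
substitution into (B.4) gives
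$$F=e^{\Lambda_2}\big\{1+\rho[\Lambda_3-(\gamma\lambda+\omega\mu)(1+\Lambda_2)]\big\}+\tilde O(\rho^2).$$
Differentiate this, and then take $\mu=0$ and $\lambda$ imaginary. We obtain
$$\begin{aligned}
\mathbb E[UHe^Y]&=e^{\lambda^2/2}\Big\{\gamma\lambda+\tfrac12\gamma\lambda^3-\rho\big[(\tfrac\omega2+4\gamma^2)\lambda^2+\tfrac52\gamma^2\lambda^4+\tfrac16\gamma^2\lambda^6\big]\Big\}+\tilde O(\rho^2),\\
\tfrac12\mathbb E[U^2H^2e^Y]&=e^{\lambda^2/2}\big\{(\tfrac\omega2+\gamma^2)\lambda^2+(\tfrac\omega8+\tfrac32\gamma^2)\lambda^4+\tfrac18\gamma^2\lambda^6\big\}+\tilde O(\rho),\\
\mathbb E[(1-A^2)He^Y]&=e^{\lambda^2/2}\big\{-2\lambda^2-\tfrac12\lambda^4\big\}+\tilde O(\rho).
\end{aligned}$$
Outside a negligible event, $(A,R)$ is within $\tilde O(h)$ of $(\tilde A,\tilde Z_N)$. Lemma B.3 therefore gives
$$\mathbb E[RHe^Y]=\tfrac12\nu\lambda^2e^{\lambda^2/2}+\tilde O(\rho).$$
Inserting these four expressions into (B.4) yields
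$$F(\lambda,0)=e^{\lambda^2/2}\Big\{1+\rho P_1+\rho^2\Big(\frac{P_1^2}2+\frac{k_2\lambda^2}2+\frac{k_4\lambda^4}{24}\Big)\Big\}+\tilde O(\rho^3),$$
where
$$P_1=-\gamma\lambda-\gamma\lambda^3/3,\qquad k_2=4-\nu+5\gamma^2,\qquad k_4=12-2\kappa+16\gamma^2.$$
The odd polynomial $P_1$ cancels in $F(\lambda,0)F(-\lambda,0)$. Hence, for $|t|$ up to any fixed power of $\log G$,
$$|\mathbb E[e^{itA}]|^2=e^{-t^2}\big\{1+\rho^2(-k_2t^2+k_4t^4/12)\big\}+\tilde O(\rho^3).\tag{B.5}$$

**Step 3: Inversion.** Let $\bar f(x)=\int f(x,r)\,dr$, with Fourier transform $\psi$. By Lemma B.3, $\bar f$ is bounded and $\|\bar f-\varphi\|_2\le\rho\log^{c_1}G$ for some $c_1>0$. Outside a negligible event, $|\tilde A-A|\le h$. Therefore
$$1-\mathsf{err}=\iint_{|x-x'|<\sqrt2z}\bar f(x)\bar f(x')\,dx\,dx'+\tilde O(h)=\frac1\pi\int\frac{\sin(\sqrt2zt)}t\,|\psi(t)|^2\,dt+\tilde O(h).$$
By Plancherel's theorem, the range $|t|>\log^{2c_1+1}G$ contributes $O(\rho^2/\log G)$. On the remaining range $\psi(t)=\mathbb E[e^{itA}]+\tilde O(h)$, so (B.5) applies. Since $\tilde O(h+\rho^3)=o(\rho^2)$, evaluating the Gaussian integrals gives
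$$\mathsf{err}=\beta+\rho^2z\varphi(z)\big\{k_2+k_4(z^2-3)/24\big\}+o(\rho^2).$$
This is (4.1). ∎

### B.5 Proof of Lemma 4.1

Let $\mathcal V\ne\{0\}$ be the linear span of the analytic functions $a(\mathsf r,\cdot)-\bar a$. Relabeling permutes these functions, so the symmetric group acts on $\mathcal V$.

The action is faithful. Otherwise its kernel would contain the alternating group, which is transitive on $\mathcal R$ because $b\ge2$. The spanning functions would then all be equal. As they sum to zero, they would vanish.

Restrict the action to the group $\mathbb F_2^7$ generated by the transpositions $(2i-1\ \ 2i)$, $i\le7$. The space $\mathcal V$ splits into joint eigenspaces. By faithfulness, their characters span $\mathbb F_2^7$. Choose nonzero eigenfunctions $f_1,\dots,f_7$ whose characters form a basis.

Fix $o\in\mathcal O$. Use as coordinates $y$ the entries of $D_{2i-1}-D_{2i}$ and $D_{2i-1}+D_{2i}-2o$ for $i\le7$, and of $D_j-o$ for $j>14$. The $i$th transposition negates the $i$th block of differences and fixes all other coordinates. So, in each monomial of the Taylor series of $f_l$ at $y=0$, the degrees in the seven difference blocks equal the character of $f_l$ modulo two.

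Choose positive, rationally independent weights $w$ for the coordinates. Let $c_ly^{\mu_l}$ be the unique monomial of least weight in $f_l$. The exponent vectors $\mu_l$ are linearly independent modulo two, and hence over $\mathbb R$. As $t\downarrow0$,
$$t^{-w\cdot\mu_l}f_l(t^{w_1}y_1,t^{w_2}y_2,\dots)\to c_ly^{\mu_l}$$
locally uniformly, together with derivatives. At $y=(1,\dots,1)$ the Jacobian of the limit has rows $c_l\mu_l$, so it has rank seven. Thus $(f_1,\dots,f_7)$ has Jacobian rank seven at some point.

Fix any $\mathsf r_0$. Each $f_l$ is a linear combination of the differences $a(\mathsf r,\cdot)-a(\mathsf r_0,\cdot)$. Some seven of these differences therefore have a Jacobian minor that is not identically zero. This minor is analytic on a connected set, so it vanishes only on a null set. The seven differences thus form a submersion almost everywhere, and such a map carries an absolutely continuous law to an absolutely continuous law. ∎
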